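# Random sections of Gaussian probability functions and the number of calls needed for polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q$ be the probability that a system of constraints $g_p(x,\Lambda)\le c_p$ is violated, where $\Lambda\in\mathbb R^{N_\Lambda}$ is normal. We ask how many calls of $g$ are needed when the variances are too large for linearization.

We show that $\Lambda$ can be confined to a random subspace of dimension $M$. For arbitrary measurable constraints, if $0<q\le1/e$, $0<\varepsilon\le1$ and $M\ge60\log(1/q)/\varepsilon$, the violation probability of the reduced model lies between $q^{1+\varepsilon}$ and $q^{1-\varepsilon}$, except with probability $2e^{-\varepsilon^2M/120}$.

If $g$ is a polynomial of degree $k$ in $\Lambda$, one can therefore distinguish $q>\alpha$ from $q\le\alpha^{1+\varepsilon}$ with $O(\min\{N_\Lambda,\log(1/\alpha)\}^k)$ calls, for fixed $k$ and $\varepsilon$. For small $\alpha$, this is optimal among adaptive randomized methods when the number of constraints is at least a fixed power of $1/\alpha$. It is optimal within a factor of order $\log(1/\alpha)$ otherwise. Applications to finite-difference gradients and to the optimization of polynomial models are given.

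*Keywords:* Applied probability; Monte Carlo methods; Stochastic programming; Random constraints; Query complexity

## 1. Introduction

The methods available for probabilistic constraints (Prékopa, 1995) fall roughly into two families. Sampling methods need little structure, but become expensive when violations are rare. Local expansions do not suffer from rarity, but they need a nearly linear or quadratic model, and for a black box their cost grows with the number of random parameters.

We consider the constraint

$$P(x)\ge1-\alpha,\qquad P(x)=\mathbb P\big(g_p(x,\Lambda)\le c_p,\ p=1,\dots,N_c\big),\tag{1}$$

where $x\in\mathbb R^{N_x}$ and $\Lambda\in\mathbb R^{N_\Lambda}$ has a known nondegenerate normal distribution.

Garnier, Omrane and Rouchdy (2008) measure cost by the number of calls of $g$ and treat all other computations as free. We keep this convention. By linearizing in $\Lambda$, they approximate $P$, its gradient and its Hessian with $1+2N_x+2N_\Lambda$ calls. On their polynomial test model, the accuracy deteriorates as the variances increase.

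This raises a question: **what does a polynomial model cost when the variances are not small?** For degree $k$, interpolation takes about $N_\Lambda^k$ calls and crude Monte Carlo (MC) takes about $1/\alpha$. We show that the answer, in the worst case over $N_c$ and with a fixed relative tolerance on $\log\alpha$, is of order

$$\min\{N_\Lambda,\ \log(1/\alpha)\}^k .$$

We assume neither convexity nor a dominant failure mode nor a hidden low-dimensional structure.

Existing alternatives rely on further information. Chen and Ghattas (2020) and Tong et al. (2020) use derivatives to build local models. Breaz et al. (2026) learn an active subspace. Subset simulation (Au and Beck, 2001) has a cost polylogarithmic in $1/\alpha$ if its Markov chains mix well, but black-box variance reduction can miss failure modes (Arief et al., 2020). Standard sample approximations of (1) need at least of order $1/\alpha$ scenarios (Luedtke and Ahmed, 2008). Choi et al. (2026) lower this requirement under structural assumptions. Nemirovski and Shapiro (2006) make it polylogarithmic for convex bi-affine constraints by amplifying the noise.

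Our main tool, Theorem 1, states that a random section preserves the logarithm of the probability of an arbitrary event. For half-spaces this is essentially the lemma of Johnson and Lindenstrauss (1984). The estimator itself has classical relatives: directional simulation (Deák, 1980) and, for linear models, unbiased estimation of normal distributions (Ghurye and Olkin, 1969).

The closest theorem known to us is that of Klartag and Regev (2011). They show that a random subspace of dimension $n/2$ preserves, within a constant factor, the measure of any subset of $S^{n-1}$ of measure at least $Ce^{-cn^{1/3}}$. They remove one dimension at a time, with an exceptional probability $C\exp(-cn/\log(2/q))$ at each step for a set of measure $q$. Theorem 1 concerns the Gaussian measure. It reaches events that are exponentially small in the dimension of the section, with an exponentially small exceptional probability, in any ambient dimension.

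Section 2 introduces the random section, and Section 3 bounds the cost of polynomial models from both sides. Sections 4 and 5 deal with the gradient and with optimization. The two main proofs are in the appendices.

## 2. The probabilistic constraint on a random section

### 2.1. The estimator

An affine change of variables preserves degrees, so we assume that $\Lambda$ has the standard normal law $\gamma$. The variances are thus absorbed into $g$ and are unrestricted. We write

$$A(x)=\{z:\ g_p(x,z)>c_p\text{ for some }p\},\qquad q(x)=\gamma(A(x))=1-P(x).$$

Let $X$ be an $N_\Lambda\times M$ matrix with independent standard normal entries. Let $\tau$ be the uniform probability on the unit sphere $S^{M-1}$. For a Borel set $A$, define

$$\widehat\gamma(A)=\tau\{u:\ Xu\in A\},\qquad \widehat q(x)=\widehat\gamma(A(x)),\qquad\widehat P(x)=1-\widehat q(x).\tag{2}$$

For each unit vector $u$, the vector $Xu$ has law $\gamma$. Hence these estimators are unbiased. They depend on $g(x,\cdot)$ only through its *section* $u\mapsto g(x,Xu)$, which is a function of $M$ variables.

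### 2.2. Accuracy of the estimator

**Theorem 1.** *Let $A\subset\mathbb R^{N_\Lambda}$ be a Borel set with $q=\gamma(A)\in(0,1/e]$. If $0<\varepsilon\le1$ and $M\ge60\log(1/q)/\varepsilon$, then*

$$\mathbb P\big(q^{1+\varepsilon}\le\widehat\gamma(A)\le q^{1-\varepsilon}\big)\ge1-2e^{-\varepsilon^2M/120}.\tag{3}$$

The proof is in Appendix A. We will mostly use the theorem as a threshold test.

**Corollary 2.** *Let $0<\alpha\le1/e$, $0<\varepsilon\le1$ and $M\ge960\log(1/\alpha)/\varepsilon$. For a fixed Borel set $A$, each of the following statements holds with probability at least $1-2e^{-\varepsilon^2M/7680}$:*

- *if $\gamma(A)\ge\alpha^{1+\varepsilon/4}$, then $\widehat\gamma(A)>\alpha^{1+\varepsilon/2}$;*
- *if $\gamma(A)\le\alpha^{1+3\varepsilon/4}$, then $\widehat\gamma(A)\le\alpha^{1+\varepsilon/2}$.*

*Proof.* Since $\gamma$ has no atoms, we may shrink or enlarge $A$ until the hypothesis is an equality. Apply Theorem 1 with $\varepsilon/8$ in place of $\varepsilon$, and use

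$$(1+\varepsilon/4)(1+\varepsilon/8)<1+\varepsilon/2<(1+3\varepsilon/4)(1-\varepsilon/8).\qquad\square$$

### 2.3. Application to a single linear constraint

A half-space shows that Theorem 1 is sharp up to its constants. Take $A=\{z_1>\beta\}$, and let $\xi$ be the first row of $X$. The usual bound on spherical caps gives

$$\widehat\gamma(A)\le\big(1-\beta^2/|\xi|^2\big)_+^{(M-1)/2}.\tag{4}$$

Fix $\varepsilon$, and let $L=\log(1/q)\to\infty$ with $M/L\to m\in(0,\infty)$. Then $\beta^2\sim2L$, and $|\xi|^2/M\to1$ in probability. Since $-\log(1-t)>t+t^2/2$ on $(0,1)$, inequality (4) gives $\widehat\gamma(A)\le q^{1+1/m}$ with probability tending to one. So the constant 60 cannot be replaced by a number below 1.

The event $|\xi|^2\le M/(1+2\varepsilon)$ has probability at least $e^{-\varepsilon^2M-o(M)}$, by Cramér's theorem. On this event, (4) gives $\widehat\gamma(A)\le q^{1+2\varepsilon-o(1)}$. So the exponent in (3) also has the right order.

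In this example the estimator is typically exponentially smaller than its mean. Theorem 1 therefore cannot follow from Chebyshev's inequality.

## 3. The computational cost of a polynomial model

Fix $x$, and suppose that each $g_p(x,\cdot)$ is an unknown polynomial of degree at most $k\ge1$. One call returns the exact values of all $N_c$ components at a chosen point.

A method *tests* (1) with tolerance $\varepsilon$ if, for every such model and all levels $c_p$:

- it accepts with probability at least $2/3$ when $q(x)\le\alpha^{1+\varepsilon}$;
- it rejects with probability at least $2/3$ when $q(x)>\alpha$.

The method may be randomized, and may choose each point in view of the previous answers. Let $Q^*$ be the smallest worst-case number of calls of such a method.

**Theorem 3.** *There are positive constants $\alpha_k,b_k,C_k$, depending only on $k$, with the following property. If $0<\alpha\le\alpha_k$, $L=\log(1/\alpha)$ and $1/L\le\varepsilon\le1$, then*

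$$b_k\min\{N_\Lambda,L\}^k\,\min\Big\{1,\frac{\log(1+N_c)}{L}\Big\}\ \le\ Q^*\ \le\ C_k\min\{N_\Lambda,L/\varepsilon\}^k.\tag{5}$$

*The upper bound is attained by a method that chooses all its points in advance.*

*Proof of the upper bound.* The section $u\mapsto g(x,Xu)$ has degree at most $k$. It is therefore determined by its values at the $\binom{M+k}{k}$ points with nonnegative integer coordinates satisfying $u_1+\dots+u_M\le k$. After these calls, $\widehat q(x)$ is known. We accept if and only if $\widehat q(x)\le\alpha^{1+\varepsilon/2}$.

By Corollary 2, this is a valid test once $M\ge960L/\varepsilon$ and $M\ge7680(\log6)/\varepsilon^2$. As $\varepsilon\ge1/L$, we can take $M=O(L/\varepsilon)$. If $N_\Lambda<M$, we interpolate $g(x,\cdot)$ itself instead. $\square$

The lower bound is proved in Appendix B, by hiding one large coefficient in one of $N_c$ random polynomials. For fixed $k$ and $\varepsilon$, the two sides of (5) have the same order as soon as $N_c$ exceeds a fixed positive power of $1/\alpha$.

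Some dependence on $N_c$ is unavoidable in the lower bound. For one linear constraint it is enough to estimate one variance to a fixed relative accuracy, which takes a bounded number of calls.

## 4. The gradient of the probability $P(x)$

Finite differences of crude MC estimates become noisy when the step $\delta$ is small. On a random section, the step enters the cost only through its logarithm. Let

$$\Delta_j=\frac{P(x+\delta e_j)-P(x-\delta e_j)}{2\delta},\qquad V_j=\frac{\gamma\big(A(x+\delta e_j)\,\triangle\,A(x-\delta e_j)\big)}{2\delta}.$$

The quantity $V_j$ is the size of the difference quotient before cancellation. It equals $|\Delta_j|$ when all the constraints are monotone in $x_j$ in the same direction. Define $\widehat\Delta_j$ by replacing $P$ with $\widehat P$, using the same matrix $X$ throughout.

**Proposition 4.** *Let $g$ be Borel measurable, and let $\alpha,\delta>0$ satisfy $\alpha\delta\le1/9$. Let $\eta,\kappa\in(0,1)$ and $\ell=\log(1/(\alpha\delta))$. If $M\ge1920\,\eta^{-2}\ell^2\log(12N_x/\kappa)$, then with probability at least $1-\kappa$,*

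$$|\widehat\Delta_j-\Delta_j|\le\eta\,(V_j+\alpha),\qquad j=1,\dots,N_x.\tag{6}$$

*Proof.* Put $a=\alpha\delta$ and let $E$ be a Borel set. If $a\le\gamma(E)\le1/e$, Theorem 1 with $\varepsilon=\eta/(4\ell)$ gives

$$|\widehat\gamma(E)-\gamma(E)|\le(e^{\eta/4}-1)\gamma(E)\le\tfrac\eta2\gamma(E),$$

except with probability $\kappa/(6N_x)$.

The other cases reduce to this one. If $\gamma(E)>1/e$, split $E$ into three parts of equal measure. If $\gamma(E)<a$, choose a disjoint set $F$ of measure $a$, and apply the bound to $E\cup F$ and to $F$. In every case,

$$|\widehat\gamma(E)-\gamma(E)|\le\eta(\gamma(E)+a),$$

except with probability $\kappa/(2N_x)$.

Apply this to the $2N_x$ sets $A(x\mp\delta e_j)\setminus A(x\pm\delta e_j)$. Subtracting and dividing by $2\delta$ gives (6). $\square$

For a model of degree $k$ in $\Lambda$, these estimates take $2N_x\binom{M+k}{k}$ calls, whatever $N_\Lambda$ and $N_c$. Crude MC with common random numbers has variance $V_j/(2\delta)-\Delta_j^2$ per sample. When $V_j$ is of order $\alpha$ and $\alpha\delta$ is small, it therefore needs of order $1/(\alpha\delta\eta^2)$ samples.

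If $|\partial_j^2P|\le H$ on the segment used, then $|\Delta_j-\partial_jP(x)|\le H\delta/2$. A step $\delta\le\eta\alpha/H$ then gives the true gradient with the same order of accuracy, at a cost polylogarithmic in $H$.

The proposition also applies in the small-variance setting. Write $G=\partial_\Lambda g(x,0)$ and $C(x)=c-g(x,0)$, with $GG^t$ invertible. The simplified gradient of Garnier et al. (2008) is the gradient at $y=x$ of

$$y\mapsto\mathbb P\big(G\Lambda\le C(x)+\nabla C(x)(y-x)\big).$$

The section of this model involves $G$ only through the $M$ directional derivatives $GX$. With their count of two calls per derivative, its difference quotients are estimated with $1+2N_x+2M$ calls.

## 5. Application to stochastic optimization

When the model is also polynomial in $x$, one section serves for all designs at once. Let

$$\mathscr A_{1-\alpha}=\{x:\ q(x)\le\alpha\},\qquad\widehat{\mathscr A}=\{x:\ \widehat q(x)\le\alpha^{1+\varepsilon/2}\}.$$

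**Theorem 5.** *Suppose that each $g_p$ is a polynomial of degree at most $k$ in $x$ and at most $k$ in $\Lambda$. Let $0<\alpha\le1/e$, $0<\varepsilon\le1$ and $0<\kappa<1$. There is a constant $C_k'$, depending only on $k$, such that if*

$$M\ge\frac{C_k'}{\varepsilon^2}\Big(N_x\log\frac{N_xN_c}{\alpha\varepsilon}+\log\frac1\kappa\Big),$$

*then with probability at least $1-\kappa$,*

$$\mathscr A_{1-\alpha^{1+\varepsilon}}\subset\widehat{\mathscr A}\subset\mathscr A_{1-\alpha}.\tag{7}$$

By interpolation, $\widehat{\mathscr A}$ is known after $\binom{N_x+k}{k}\binom{M+k}{k}$ calls. Any cost function can then be minimized over it without further calls. When (7) holds, a minimizer satisfies (1) and costs no more than any design that is admissible at level $1-\alpha^{1+\varepsilon}$. The set of designs need not be bounded.

*Proof.* We use two known results.

- If $f$ has degree at most $k$ and $\int f^2d\gamma=1$, then $\gamma\{|f|\le t\}\le C_0k\,t^{1/k}$, where $C_0$ is absolute (Carbery and Wright, 2001).
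- A family of $s\ge n$ polynomials of degree at most $r$ in $n$ variables has at most $(8ers/n)^n$ sign patterns in $\{-,0,+\}^s$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

*Partition of the designs.* For each $p$, the polynomials $g_p(x,\cdot)-c_p$ span a space of dimension at most $d=\binom{N_x+k}{k}$. In an orthonormal basis of this subspace of $L^2(\gamma)$, write

$$g_p(x,z)-c_p=\sum_ja_{pj}(x)\psi_{pj}(z).$$

Each $a_{pj}$ is a polynomial of degree at most $k$. Set

$$\zeta=\varepsilon\alpha^2/8,\qquad R=\big\lceil(N_c(C_0k+d)/\zeta)^{2k}\big\rceil.$$

Partition $\mathbb R^{N_x}$ according to the signs of all the polynomials $a_{pj}$ and $R^2a_{pj}^2-l^2|a_p|^2$, for $l=1,\dots,R$. By Warren's bound, the number $m$ of cells satisfies

$$\log m=O_k\big(N_x\log(N_xN_c/(\alpha\varepsilon))\big).$$

*Inner and outer events.* Fix a cell and a point $x_0$ in it. If $a_p(x_0)=0$, then $a_p$ vanishes on the cell and constraint $p$ is never violated there. We discard such indices. For the others, each coordinate of $a_p/|a_p|$ varies by at most $1/R$ on the cell. Put

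$$f_p=\frac{g_p(x_0,\cdot)-c_p}{|a_p(x_0)|},\qquad r_p=\frac1R\sum_j|\psi_{pj}|.$$

For every $x$ in the cell,

$$A^-:=\bigcup_p\{f_p>r_p\}\ \subset\ A(x)\ \subset\ \bigcup_p\{f_p>-r_p\}=:A^+.$$

Since $\int r_p\,d\gamma\le d/R$, the inequalities of Carbery–Wright and Markov give

$$\gamma(A^+\setminus A^-)\le\sum_p\Big(\gamma\{|f_p|\le R^{-1/2}\}+\gamma\{r_p>R^{-1/2}\}\Big)\le N_c(C_0k+d)R^{-1/(2k)}\le\zeta.$$

*Conclusion.* If $q(x)>\alpha$, then $\gamma(A^-)\ge\alpha-\zeta\ge\alpha^{1+\varepsilon/4}$. If $q(x)\le\alpha^{1+\varepsilon}$, then $\gamma(A^+)\le\alpha^{1+\varepsilon}+\zeta\le\alpha^{1+3\varepsilon/4}$.

Thus (7) holds whenever the conclusions of Corollary 2 hold for all $2m$ sets $A^\pm$. For $C_k'$ large enough, the corollary applies and the total exceptional probability $4me^{-\varepsilon^2M/7680}$ is at most $\kappa$. $\square$

## 6. Conclusion

At a given design, a Gaussian probabilistic constraint of level $1-\alpha$ can be tested, with a fixed tolerance, on a random section of dimension $O(\log(1/\alpha))$. This holds whatever the shape of the constraints. For polynomial models, interpolation on the section uses the optimal order of calls in the worst case over the number of constraints.

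These results count calls only. The integration in (2) and the minimization over $\widehat{\mathscr A}$ may be computationally demanding. We have neither optimized the constants nor run numerical tests.

Three questions remain open here: the optimal dependence on $\varepsilon$ in (5), the gap in (5) when $N_c$ is small, and the optimal cost of the gradient and the Hessian.

## Appendix A. Proof of the accuracy of the random section

We reveal $X$ along a Brownian motion and follow powers of conditional probabilities, as in Neveu's (1976) proof of hypercontractivity. Controlling a quadratic variation through the measure of a set is an idea found in Eldan (2015). Here that control comes from the sphere of coefficients $u$.

**Lemma A.** *Let $\mu$ be a probability on $S^{M-1}$ with density at most $e^D$ with respect to $\tau$. For every $v\in L^2(\mu;\mathbb R^{N_\Lambda})$,*

$$\Big\|\int v(u)\,u^t\,\mu(du)\Big\|_F^2\le\frac{4D+2}{M}\int|v|^2d\mu,$$

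*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* For a unit vector $w$, we have $\int(w\cdot u)^{2j}d\tau\le(2j-1)!!/M^j$. Hence $\int e^{M(w\cdot u)^2/4}d\tau\le\sqrt2$. Jensen's inequality gives

$$\frac M4\int(w\cdot u)^2d\mu\le D+\log\sqrt2.$$

By Cauchy–Schwarz, each component $v_i$ then satisfies

$$\Big|\int v_i\,u\,d\mu\Big|^2=\sup_{|w|=1}\Big(\int v_i\,(w\cdot u)\,d\mu\Big)^2\le\frac{4D+2}M\int v_i^2\,d\mu.$$

Summing over $i$ proves the lemma. $\square$

*Proof of Theorem 1.* Put $L=\log(1/q)\ge1$.

*Step 1: conditional probabilities.* Let $(B_s)_{0\le s\le1}$ be a matrix of independent standard Brownian motions with $B_1=X$. For $s<1$, set

$$h(s,y)=\gamma\{z:\ y+\sqrt{1-s}\,z\in A\}.$$

This function is smooth, takes values in $(0,1]$, and satisfies $\partial_sh+\frac12\Delta h=0$. For $\theta>0$, define

$$S_\theta(s)=\int h(s,B_su)^\theta\,\tau(du).$$

Then $S_\theta(0)=q^\theta$.

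For each $u$, the variable $h(s,B_su)$ is the conditional expectation of $\mathbf 1_A(Xu)$ given the path up to time $s$. It converges almost surely to $\mathbf 1_A(Xu)$ along any fixed sequence $s\uparrow1$. By Fubini's theorem and dominated convergence, along that sequence,

$$S_\theta(s)\to\widehat\gamma(A)\quad\text{almost surely.}\tag{8}$$

The limit does not depend on $\theta$.

*Step 2: the drift.* Let $v(u)=\nabla\log h(s,B_su)$. Let $\mu_\theta$ be the probability on the sphere with density $h(s,B_su)^\theta/S_\theta(s)$, and put

$$a_\theta=\int|v|^2d\mu_\theta,\qquad b_\theta=\Big\|\int v\,u^t\,d\mu_\theta\Big\|_F^2.$$

Since the sphere is compact, $S_\theta$ is a smooth positive function of $(s,B_s)$ for $s<1$. Itô's formula and $|u|=1$ give

$$\frac{dS_\theta}{S_\theta}=\theta\Big\langle\int v\,u^t\,d\mu_\theta,\ dB_s\Big\rangle+\frac{\theta(\theta-1)}2\,a_\theta\,ds.$$

Hence, for any real $\rho$, the drift of $S_\theta^\rho$ is

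$$\frac{\rho\theta}{2}\,S_\theta^\rho\,\big[(\theta-1)a_\theta+(\rho-1)\theta\,b_\theta\big].\tag{9}$$

*Step 3: two supermartingales.* Write $S_\pm$ for $S_\theta$ with $\theta=1\pm\varepsilon/2$. Let $T$ be the first time $s<1$ at which $S_+(s)=q^{1+\varepsilon}$, with $T=1$ if there is none.

Since $h\le1$, we have $S_-\ge S_+\ge q^2$ before $T$. Both measures $\mu_\theta$ then have density at most $e^{2L}$, and Lemma A gives

$$b_\theta\le\lambda a_\theta,\qquad\lambda=10L/M.$$

Let $r=\varepsilon M/(60L)$. Then $r\ge1$ and $r\lambda=\varepsilon/6$.

- For $\theta=1+\varepsilon/2$ and $\rho=-r$, we have $(r+1)\theta\le3r$. The bracket in (9) is at least $(\varepsilon/2-3r\lambda)a_\theta=0$.
- For $\theta=1-\varepsilon/2$ and $\rho=r$, the bracket is at most $(-\varepsilon/2+r\lambda)a_\theta\le0$.

In both cases the drift is nonpositive. So $S_+(s\wedge T)^{-r}$ and $S_-(s\wedge T)^r$ are nonnegative local supermartingales on $[0,1)$, and hence supermartingales.

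*Step 4: the two tails.* The first supermartingale gives

$$q^{-r(1+\varepsilon)}\,\mathbb P(T<1)\le q^{-r(1+\varepsilon/2)},$$

that is, $\mathbb P(T<1)\le q^{r\varepsilon/2}$. On $\{T=1\}$, (8) shows that $\widehat\gamma(A)\ge q^{1+\varepsilon}$.

The second supermartingale and Fatou's lemma give

$$\mathbb E\big[\widehat\gamma(A)^r\,\mathbf 1_{T=1}\big]\le q^{r(1-\varepsilon/2)}.$$

By Markov's inequality, $\mathbb P(T=1,\ \widehat\gamma(A)>q^{1-\varepsilon})\le q^{r\varepsilon/2}$. Since $q^{r\varepsilon/2}=e^{-\varepsilon^2M/120}$, this proves (3). $\square$

## Appendix B. Proof of the lower bound on the cost

The proof combines the second-moment bound for mixtures with an averaging argument familiar from adaptive sensing (Arias-Castro et al., 2013).

Put $n=\min\{N_c,\lfloor1/\alpha\rfloor\}$ and $d=\min\{N_\Lambda,\lfloor L\rfloor\}$. Our models use only $d$ random parameters and $n$ constraints, the other constraints being always satisfied. We may assume $d\ge k$, since otherwise the bound follows from $Q^*\ge1$.

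For a $k$-element set $S\subset\{1,\dots,d\}$, let $z_S=\prod_{j\in S}z_j$. Let $\phi(z)=(z_S)_S\in\mathbb R^D$, where $D=\binom dk\ge(d/k)^k$. For $z\in\mathbb R^d$ we have $|\phi(z)|\le|z|^k$.

*Models that must be accepted.* Let $W_1,\dots,W_n$ be independent standard normal vectors in $\mathbb R^D$. The null model is

$$g_p(z)=W_p\cdot\phi(z),\qquad c_p=t:=3\sqrt L\,(4\sqrt L)^k.$$

Let $F=\{z:\max_p|W_p\cdot\phi(z)|>t\}$. Since $d\le L$, Gaussian concentration gives $\gamma\{|z|>4\sqrt L\}\le e^{-9L/2}$. Any point with $|z|\le4\sqrt L$ belongs to $F$ with probability at most $ne^{-9L/2}$. Hence $\mathbb E\gamma(F)\le2\alpha^{7/2}$.

For small $\alpha$, the event $\gamma(F)\le\alpha^2$ therefore has probability at least $0.99$. On this event the null model has $q\le\alpha^{1+\varepsilon}$.

*Models that must be rejected.* The alternative $(i,S)$ is obtained by adding $\omega z_S$ to $g_i$, where

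$$\omega=2t(k/L)^{k/2}=6\cdot4^kk^{k/2}\sqrt L.$$

Constraint $i$ is then violated whenever $z\notin F$ and $z_j>\sqrt{L/k}$ for all $j\in S$. Let $\Phi$ be the standard normal distribution function. On the event $\gamma(F)\le\alpha^2$,

$$q\ge\Phi\big(-\sqrt{L/k}\big)^k-\alpha^2=\alpha^{1/2+o(1)},$$

which exceeds $\alpha$ if $\alpha\le\alpha_k$.

*The information in the calls.* Consider a valid test with $Q$ calls. If $Q\ge D$, the bound holds, so assume $Q<D$.

Each call applies the same linear form to the coefficient vectors of all $n$ constraints. By Gram–Schmidt, we may suppose that the test chooses orthonormal vectors $a_1,\dots,a_Q\in\mathbb R^D$, each depending on its random seed and the earlier answers. At step $l$ it observes the vector $y_l\in\mathbb R^n$ of inner products of $a_l$ with the coefficient vectors. This gives it at least as much information as the original calls.

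Given the past, the components of the $W_p$ orthogonal to $a_1,\dots,a_{l-1}$ are still standard normal. So $y_l$ has conditional law $N(0,I_n)$ under the null model, and $N(\omega a_l(S)e_i,I_n)$ under the alternative $(i,S)$.

*A rarely examined coefficient.* Let $\mathbb E_0$ denote expectation under the null model, including the seed. Since $\sum_S\sum_la_l(S)^2=Q$, some $S$ satisfies $\mathbb E_0\sum_la_l(S)^2\le Q/D$. Fix this $S$.

Modify the test so that it stops and rejects just before any query that would raise $\sum_la_l(S)^2$ above $20Q/D$. By Markov's inequality, the modified test accepts under the null model with probability at least $0.99\cdot\frac23-\frac1{20}=0.61$. Under each alternative $(i,S)$, it accepts with probability at most $\frac13+0.01$.

Consequently, the null law of its transcript and the uniform mixture over $i$ of the alternative laws are at total variation distance greater than $1/4$.

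*The second moment.* The likelihood ratio of the alternative $(i,S)$ is

$$R_i=\exp\Big(\omega\sum_la_l(S)\,y_{l,i}-\frac{\omega^2}2\sum_la_l(S)^2\Big),$$

where the sums run over the queries actually made.

For $i\ne i'$, the product $R_iR_{i'}$ is the final value of a martingale started at 1, so $\mathbb E_0R_iR_{i'}=1$. The square $R_i^2$ is the final value of such a martingale multiplied by $\exp(\omega^2\sum_la_l(S)^2)$, so $\mathbb E_0R_i^2\le e^{20\omega^2Q/D}$. With $\bar R=n^{-1}\sum_iR_i$, we obtain

$$\frac14<\big(\mathbb E_0|\bar R-1|\big)^2\le\mathbb E_0(\bar R-1)^2\le\frac{e^{20\omega^2Q/D}-1}{n}.$$

Hence

$$Q\ge\frac{D}{20\omega^2}\log\Big(1+\frac n4\Big)\ge\frac{(d/k)^k}{80\,\omega^2}\log(1+n).$$

Finally, $\omega^2/L$ depends only on $k$, and $\log(1+n)\ge\min\{\log(1+N_c),L\}$. This is the lower bound in (5). $\square$
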